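# Lower Bounds and Optimal Algorithms for Interior-Point Online Learning With Few Barrier Calls

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study online linear optimization when the decision set in $\mathbb R^n$ is known only through an oracle for a $\vartheta$-self-concordant barrier and the learner must play feasible points with probability one. Let $\vartheta$ exceed an absolute constant. With full information and $n\ge\vartheta\ln\vartheta$, regret $\epsilon T$ takes $\Theta(\vartheta\log(1/\epsilon))$ oracle calls in total, for all small $\epsilon$ down to the statistical limit of order $\sqrt{\vartheta/T}$. With bandit feedback and $T\ge Cn^2\vartheta$, every learner making at most $n/4$ calls has regret $\Omega(n\sqrt{\vartheta TL})$, where $L=\ln(T/(n^2\vartheta))$. A new algorithm attains this regret with $O(\vartheta L)$ calls. For budgets between these two values and $T\ge(n^2\vartheta)^2$, the $n\sqrt{\vartheta T\log T}$ guarantee of SCRiBLe is therefore optimal in all three parameters.**

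***Index Terms*—Bandit feedback, interior-point methods, lower bounds, online learning, oracle complexity.**

## I. Introduction

Since Karmarkar's algorithm of 1984 [1], the cost of an interior-point method has been counted in iterations. Nesterov and Nemirovskii [2] showed that one number controls this count. Given any $\vartheta$-self-concordant barrier and its minimizer, a linear function can be minimized to relative accuracy $\epsilon$ with $O(\sqrt\vartheta\log(\vartheta/\epsilon))$ evaluations of the barrier and its derivatives. No other knowledge of the feasible set is needed.

Abernethy, Hazan, and Rakhlin [3] showed that the same black box supports online learning, even when the learner sees only its own losses. We ask how many evaluations online learning requires, and whether their regret bound can be improved when evaluations are scarce.

### A. Review of Regret Minimization With a Barrier

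On each round $t=1,\dots,T$, a learner plays a point $x_t$ of a convex body $\mathcal K\subset\mathbb R^n$ and pays $f_t^\top x_t$. The loss vectors are fixed in advance and are *admissible*, meaning that $|f_t^\top x|\le1$ on $\mathcal K$. The learner then observes $f_t$ (*full information*) or only the amount paid (*bandit feedback*). Its regret is
$$\sum_{t=1}^T f_t^\top x_t-\min_{u\in\mathcal K}\sum_{t=1}^T f_t^\top u .$$

With full information, the iterative algorithm of [3] has regret $O(\sqrt{\vartheta T\log T})$ and takes one Newton step per round. The work closest to ours is that of Gatmiry and Mhammedi [4]. They retain this regret while computing only $O(\sqrt{\vartheta T\log T})$ Hessians, although they still evaluate the gradient of the barrier on every round. For linear optimization oracles, sharp tradeoffs between calls and regret were found recently [5], [6]. In that model, optimal regret in high dimension requires $\Omega(T^2)$ calls.

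With bandit feedback, the algorithm SCRiBLe of [3] has expected regret $O(n\sqrt{\vartheta T\log T})$. The lower bounds of [7], [8] are of order $n\sqrt T$. A learner that knows $\mathcal K$ can achieve $O(n\sqrt{T\log T})$ [9], [10], so limited feedback alone cannot explain the factor $\sqrt\vartheta$. That factor has been attributed to the variance of sampling from the Dikin ellipsoid [11]. We show that a learner with few barrier evaluations must pay it, however it samples, estimates, and updates.

### B. Online Linear Optimization With a Barrier Oracle

An *instance* is a convex body $\mathcal K\subset\mathbb R^n$ together with a $\vartheta$-self-concordant barrier $\mathcal R$. The learner is given $n,\vartheta,T$ and the minimizer $x^\circ$ of $\mathcal R$. A *call* at any $z\in\mathbb R^n$ returns $\mathcal R(z),\nabla\mathcal R(z),\nabla^2\mathcal R(z)$ if $z\in\operatorname{int}\mathcal K$, and returns "outside" otherwise. Randomization and all other computation are free.

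A learner is *feasible* if, on every instance and every admissible sequence, all its plays lie in $\mathcal K$ with probability one. It has *budget* $Q$ if it never makes more than $Q$ calls during the entire game. We write $V_{\rm full}(Q)$ and $V_{\rm band}(Q)$ for the minimax expected regret of feasible learners with budget $Q$. The worst case is taken over instances and admissible sequences with the given $n,\vartheta,T$.

Throughout, $c,C,\vartheta_0$ are positive absolute constants. The values of $c$ and $C$ may change between occurrences.

### C. Our Results

Let $\vartheta\ge\vartheta_0$ and $L=\ln(T/(n^2\vartheta))$.

1) *Result 1:* Suppose $n\ge4$ and $T\ge Cn^2\vartheta$. Then
$$V_{\rm band}(Q)=\Theta\big(n\sqrt{\vartheta TL}\big)\qquad\text{whenever }\ C\vartheta L\le Q\le n/4 .$$
The lower bound holds for every $Q\le n/4$. The upper bound holds for every $Q\ge C\vartheta L$, and its algorithm uses $O(nT+n^3\vartheta L)$ arithmetic operations.

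2) *Result 2:* Suppose $n\ge\vartheta\ln\vartheta$ and $T\ge\vartheta$. Then, for every $Q$,
$$c\big(\sqrt{\vartheta T}+Te^{-CQ/\vartheta}\big)\le V_{\rm full}(Q)\le C\big(\sqrt{\vartheta T}+Te^{-cQ/\vartheta}\big).$$

Thus the number of barrier evaluations in [3], [4] can be made logarithmic in $T$. Its dependence on $\vartheta$, however, must be linear, whereas $\sqrt\vartheta$ suffices offline.

Several ingredients have precedents. Hiding an instance in digits that queries uncover slowly is a standard lower-bound device [12]. The noise coordinate in Section V comes from Shamir [8], and the link between regret and estimation on a ball from [13]. Li, Wang, and Zhou [14] used geometrically growing scales to obtain logarithmic factors for changing action sets. Lemma 5.3 adapts the van Trees inequality [15]. Our algorithm keeps a landmark point as in [4], and it uses conic lifting as in [16], [17]. Its analysis is a potential reduction in the spirit of [1]. A gain in potential from re-expanding a barrier also appears in recent work on portfolio selection [18].

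Section II constructs the hard barriers. Sections III and IV prove Result 2, and Section V proves Result 1.

## II. Convex Optimization: Barriers That Conceal the Boundary

### A. Definitions and Properties

We write $|\cdot|$ for the Euclidean norm. For a function of several variables, primes denote derivatives along an arbitrary line.

A convex $C^3$ function $F$ on $\operatorname{int}\mathcal K$ is *self-concordant* if it diverges at the boundary and $|F'''|\le2(F'')^{3/2}$. It is a *$\vartheta$-self-concordant barrier* if also $(F')^2\le\vartheta F''$, which forces $\vartheta\ge1$. The local norm is $\|h\|_z=(h^\top\nabla^2F(z)h)^{1/2}$, and its dual is $\|\cdot\|_z^*$. Adding barriers adds their parameters. The function
$$B(x)=-\ln(1-|x|^2)$$
is a $1$-self-concordant barrier on the unit ball $\mathcal B_k\subset\mathbb R^k$.

We use four standard facts [2], [19, Ch. 4].

**(F1)** If $\|x-z\|_z<1$, then $x\in\operatorname{int}\mathcal K$. Hence $\|f\|_z^*\le\max_{x\in\mathcal K}f^\top(x-z)$ and $\|f\|_z^*\le\max_{x\in\mathcal K}|f^\top x|$.

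**(F2)** Let $F$ be self-concordant and $\lambda=\|\nabla F(z)\|_z^*<1$. Then $F(z)-\min F\le\lambda^2/(2(1-\lambda))$. The Newton iterate $z^+=z-\nabla^2F(z)^{-1}\nabla F(z)$ satisfies $\|\nabla F(z^+)\|_{z^+}^*\le\lambda^2/(1-\lambda)^2$.

**(F3)** For $x\in\operatorname{int}\mathcal K$, $u\in\mathcal K$, and $0<\epsilon\le1$, a $\vartheta$-self-concordant barrier satisfies $\mathcal R((1-\epsilon)u+\epsilon x)\le\mathcal R(x)+\vartheta\ln(1/\epsilon)$.

**(F4)** The function $(\tau x,\tau)\mapsto400(\mathcal R(x)-2\vartheta\ln\tau)$ is an $800\vartheta$-self-concordant barrier on the cone over $\mathcal K\times\{1\}$ [2, Prop. 5.1.4].

### B. Examples of Barriers With Hidden Cuts

We want to remove part of a body without changing its barrier far from the cut. For $a\in[0,1)$, let $[a]_\ell=2^{-\ell}\lfloor2^\ell a\rfloor$ be the truncation of $a$ to $\ell$ binary digits. Define
$$\phi_a(s)=\sum_{\ell\ge0}\big(2^\ell(s-[a]_\ell)+2\big)_+^4,\qquad s<a .$$

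*Lemma 2.1:* The function $\phi_a$ is nonnegative, convex, and $C^3$. It vanishes for $s\le-2$ and diverges as $s\uparrow a$. With $\delta=a-s$, the following hold.

1) $0\le\phi_a^{(k)}(s)\le C\delta^{-k}$ for $k=1,2,3$.
2) If $\delta\le1$, then $\phi_a'(s)\ge2/\delta$ and $\phi_a''(s)\ge3/\delta^2$.
3) If $s<[a]_\ell-2^{1-\ell}$, then $[a]_\ell$ determines $\phi_a$ near $s$.

*Proof:* The expression in the $\ell$th parenthesis lies in $[2-2^\ell\delta,\,3-2^\ell\delta)$. Only terms with $2^\ell<3/\delta$ contribute, and each has $k$th derivative between $0$ and $C2^{\ell k}$. This proves smoothness, convexity, and 1).

When $2^\ell\delta\le1$, the expression is at least $1$. The number of such $\ell$ diverges as $\delta\to0$. If $\delta\le1$, the largest one has $2^\ell>1/(2\delta)$, which gives 2).

Finally, term $\ell$ vanishes for $s\le[a]_\ell-2^{1-\ell}$. This threshold starts at $-2$ and increases with $\ell$, which proves the remaining claims. ■

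Suppose a convex function $F$ diverges at the boundary and satisfies
$$|F'''|\le C_0(F'')^{3/2},\qquad (F')^2\le C_0\nu F''. \tag{1}$$
Then $AF$ is an $A^2\nu$-self-concordant barrier whenever $A\ge\max\{C_0,C_0^2/4\}$. We fix one absolute constant $A\ge4$ large enough for the next two lemmas.

*Lemma 2.2 (Flat cuts):* Let $F_0$ be a $\nu$-self-concordant barrier on $\mathcal K$ with minimizer $0$. Let $\rho_1,\dots,\rho_m$ be affine functions with $\rho_j(0)<-2$. Suppose the regions $U_j=\{x\in\operatorname{int}\mathcal K:\rho_j(x)>-2\}$ are disjoint, and that $\|\nabla\rho_j\|_x^*\le4$ on $U_j$ in the norm of $F_0$. Then, for all $a_1,\dots,a_m\in[0,1)$,
$$A\Big(F_0+\sum_j\phi_{a_j}\circ\rho_j\Big)$$
is an $A^2\nu$-self-concordant barrier with minimizer $0$ on $\{x\in\mathcal K:\rho_j(x)\le a_j\text{ for all }j\}$.

*Proof:* Let $F$ be the function in parentheses. It is convex, diverges at the boundary, and is minimized at $0$. Outside the regions $U_j$, its first three derivatives are those of $F_0$.

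On $U_j$, put $N^2=F''=F_0''+\phi_{a_j}''(\rho_j')^2$ and $\delta=a_j-\rho_j$. Then $|\rho_j'|/\delta\le4N$. This follows from Lemma 2.1 when $\delta\le1$, and from the hypothesis on $\nabla\rho_j$ when $\delta>1$. Hence $|F'|\le(\sqrt\nu+C)N$ and $|F'''|\le CN^3$, which gives (1). ■

The second cut follows the shape of the Dikin ellipsoids of $qB$ all the way to the sphere.

*Lemma 2.3 (A curved cut):* There is an absolute constant $q_0\ge1$ with the following property. For $q\ge q_0$ and a unit vector $v$, put
$$\gamma_v(x)=\frac{\sqrt q\,v^\top x}{\sqrt{1-|x|^2}} .$$
Then $A\big(qB+\phi_0(\gamma_v-3)\big)$ is an $A^2q$-self-concordant barrier with minimizer $0$ on the closure of $\{x:|x|<1,\ \gamma_v(x)<3\}$. It equals $AqB$ where $\gamma_v\le1$.

*Proof:* The domain is convex because $\sqrt q\,v^\top x-3\sqrt{1-|x|^2}$ is convex. Write $\gamma=\gamma_v$, $\phi=\phi_0$, $F=qB+\phi(\gamma-3)$, and $\delta=3-\gamma$. Only convexity and (1) need proof, and only where $1<\gamma<3$.

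Along a line with direction $h$, set
$$b=\frac{x^\top h}{1-|x|^2},\qquad \kappa=\Big(\frac{|h|^2}{1-|x|^2}+b^2\Big)^{1/2}\ge|b| .$$
Differentiation gives $B'=2b$, $b'=\kappa^2+b^2$, and $(\kappa^2)'=4b\kappa^2$. It also gives
$$\gamma'=\frac{\sqrt q\,v^\top h}{\sqrt{1-|x|^2}}+b\gamma,\qquad \gamma''=2b\gamma'+\kappa^2\gamma,\qquad \gamma'''=(3\kappa^2+6b^2)\gamma'+6b\kappa^2\gamma .$$

We can choose $q_0$ so that $(\phi')^2\le q_0\phi''$. For $\delta\le1$ this follows from Lemma 2.1, and for $1<\delta<2$ from the formula $\phi=(2-\delta)^4$. Thus $2\phi'|b\gamma'|\le2qb^2+\frac12\phi''(\gamma')^2$, and
$$\begin{aligned}F''&=2q(\kappa^2+b^2)+\phi''(\gamma')^2+2\phi'b\gamma'+\phi'\gamma\kappa^2\\&\ge2q\kappa^2+\tfrac12\phi''(\gamma')^2+\phi'\kappa^2 .\end{aligned}$$
In particular, $F$ is convex. With $N=\sqrt{F''}$, we obtain
$$\kappa\le N,\qquad qB''\le2N^2,\qquad \kappa^2/\delta\le N^2,\qquad|\gamma'|/\delta\le4N .$$
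For $\delta\le1$, the last two bounds use part 2) of Lemma 2.1. For $\delta>1$, they use $N^2\ge2q\kappa^2$ and $|\gamma'|\le(\sqrt q+3)\kappa$.

It follows that $|\gamma''|/\delta\le11N^2$ and $|\gamma'''|/\delta\le54N^3$. Therefore
$$|F'''|\le|qB'''|+|\phi'''(\gamma')^3+3\phi''\gamma'\gamma''+\phi'\gamma'''|\le CN^3$$
and $|F'|\le(\sqrt{2q}+C)N$. This gives (1) with $\nu=q$. ■

## III. A Lower Bound for Learning With Full Information

An offline method can work on all factors of a product body at once. An online adversary can prevent this by announcing the objective one factor at a time. We give each factor so many hidden facets that work done before the announcement is mostly wasted.

*Theorem 3.1:* If $\vartheta\ge\vartheta_0$ and $n,T\ge\vartheta$, then for every $Q$,
$$V_{\rm full}(Q)\ge c\,\vartheta^{-\vartheta/n}\,Te^{-CQ/\vartheta}.$$

*Proof:* Let $q=\lfloor\vartheta/A^2\rfloor\ge1$ and $k=\lfloor n/q\rfloor$. Then $k-1\ge2n/\vartheta$.

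*The instance.* By comparing volumes, $\mathcal B_{k-1}$ contains $q$ points at mutual distance at least $r=q^{-1/(k-1)}$. Lift them to unit vectors $v_1,\dots,v_q$ in the upper hemisphere of $\mathbb R^k$, and put
$$h=r^2/8\ge\vartheta^{-\vartheta/n}/8 .$$
The cap $\{x:|x|\le1,\ v_j^\top x>1-h\}$ lies at distance less than $\sqrt{2h}=r/2$ from $v_j$. These caps are therefore disjoint. Define
$$\rho_j(x)=\frac4h(v_j^\top x-1)+2 .$$
Within the ball, $\rho_j>-2$ exactly on the $j$th cap. There, (F1) gives $\|\nabla\rho_j\|_x^*\le4$ in the norm of $B$.

Split $\mathbb R^n$ into $q$ factors of dimension at least $k$, and embed the vectors $v_j$ in each. Draw $a_{ij}$, for $1\le i,j\le q$, independently and uniformly from $[0,1)$. In factor $i$, take the unit ball with the cuts $\rho_j\le a_{ij}$ and the barrier of Lemma 2.2. Let $\mathcal K$ be the product of these bodies and $\mathcal R$ the sum of their barriers. Its parameter is at most $\vartheta$, and its minimizer is $0$.

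*The losses.* Draw $J_1,\dots,J_q$ independently and uniformly from $\{1,\dots,q\}$. Divide time into $q$ blocks of length $T_0=\lfloor T/q\rfloor$, with zero loss on any remaining rounds. In block $i$, the loss vector is $-v_{J_i}$ in factor $i$ and zero elsewhere. We disclose $J_i$ at the start of that block.

Some point of $\mathcal K$ lies on facet $J_i$ of factor $i$ for every $i$. Against this point, a round of block $i$ contributes regret
$$\frac h4\big(a_{iJ_i}-\rho_{J_i}(x_{t,i})\big), \tag{2}$$
where $x_{t,i}$ is the $i$th factor of the play.

*What a call reveals.* We give the learner extra information, in the form of initial digits of the numbers $a_{ij}$. In each factor, a query lies in at most one cap. If it lies in none, that factor's answer does not depend on these numbers.

Suppose the query lies in cap $j$ of factor $i$. Write $a=a_{ij}$, let $s$ be the value of $\rho_j$ at the query, and let $\ell$ be the number of digits of $a$ revealed so far. Reveal further digits, increasing $\ell$, for as long as
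$$[a]_\ell-2^{1-\ell}\le s<[a]_\ell+2^{-\ell}. \tag{3}$$
When this stops, either the query is known to be outside, or part 3) of Lemma 2.1 applies. The revealed digits therefore determine the oracle's answer.

Each decision to reveal a digit depends only on information already available. The unrevealed digits thus remain independent fair bits. For each $\ell$, at most three values of $[a]_\ell$ satisfy (3). Conditionally on the past, the expected number of new digits per call and per factor is at most
$$\sum_{p\ge0}\min\{1,3\cdot2^{-p}\}<4 .$$

*Counting.* Let $D_i$ be the number of digits of $a_{iJ_i}$ revealed by the end of block $i$, and let $Q_i$ be the number of calls in that block. Before the block, at most $4Q$ digits are revealed in factor $i$ in expectation, and $J_i$ is independent of that history. Hence
$$\mathbb ED_i\le4Q/q+4\,\mathbb EQ_i,\qquad\text{so}\qquad\frac1q\sum_i\mathbb ED_i\le\frac{8Q}q .$$

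At a play in block $i$, the number $a_{iJ_i}$ is conditionally uniform on an interval of length $2^{-\ell}$, where $\ell\le D_i$ is its current number of revealed digits. Feasibility forces $\rho_{J_i}(x_{t,i})$ to be at most the left endpoint of that interval. The expectation of (2) is thus at least $\frac h8\mathbb E2^{-D_i}$. By Jensen's inequality, the expected regret is at least
$$\frac{hT_0}8\sum_i\mathbb E2^{-D_i}\ge\frac{hT}{16}\,2^{-8Q/q}.$$
Some fixed choice of $(a_{ij})$ and $(J_i)$ attains this bound. Since $q\ge\vartheta/(2A^2)$, the theorem follows. ■

## IV. Matching Bounds Via Doubled Newton Steps

### A. A Regret Bound in Which Newton Steps Earn a Profit

Our algorithm keeps an *anchor* $z$, at which the regularizer was last evaluated. It outputs the point reached by *twice* the Newton step from $z$. With this choice, each move of the anchor lowers the regret bound.

---

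**Algorithm 1** Doubled Newton

Input: $\eta>0$ and a self-concordant function $\Psi$ on a convex body.

Initialize $z=\arg\min\Psi$ and $G=0$. At all times, write $H=\nabla^2\Psi(z)$ and $r=\nabla\Psi(z)+\eta G$.

On round $t$:

1. Output $p_t=z-2H^{-1}r$.
2. Receive $g_t$ and set $G\leftarrow G+g_t$.
3. If now $\|r\|_z^*>1/10$, set $z\leftarrow z-H^{-1}r$ and evaluate the derivatives of $\Psi$ there.

---

*Lemma 4.1:* Let $z_t$ be the anchor at the start of round $t$, and let $N$ be the total number of anchor moves. Suppose $\eta\|g_t\|_{z_t}^*\le1/10$ on every round. Then $\|p_t-z_t\|_{z_t}\le1/5$, and every $u$ in the domain of $\Psi$ satisfies
$$\eta\sum_tg_t^\top(p_t-u)+\frac N{400}\le\Psi(u)-\Psi(z_1)+\eta^2\sum_t\|g_t\|_{z_t}^{*2}.$$

*Proof:* We claim that every round starts with $\|r\|_z^*\le1/10$. If a round does, then $\lambda:=\|r\|_z^*\le1/5$ after step 2. If the anchor then moves, (F2) reduces this norm to at most $5\lambda/16\le1/16$. The claim follows by induction. It gives the bound on $p_t-z_t$, using the hypothesis only for rounds before $t$.

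Let $\Phi(p)=\Psi(p)+\eta G^\top p$, and consider the potential
$$P=\eta\sum_sg_s^\top p_s-\Phi(z)+\|r\|_z^{*2},$$
where the sum is over the losses received so far. Initially, $P=-\Psi(z_1)$. Step 2 changes $P$ by exactly
$$\eta g_t^\top(p_t-z)+2\eta g_t^\top H^{-1}r+\eta^2\|g_t\|_z^{*2}=\eta^2\|g_t\|_z^{*2},$$
where $r$ is taken before the update. By (F2), an anchor move changes $P$ by at most
$$\tfrac58\lambda^2+\big(\tfrac5{16}\big)^2\lambda^2-\lambda^2\le-\tfrac14\lambda^2\le-\tfrac1{400}.$$
At the end, (F2) gives $\Phi(z)-\|r\|_z^{*2}\le\Phi(u)$. Hence the final potential is at least $\eta\sum_tg_t^\top(p_t-u)-\Psi(u)$. ■

### B. Bounding the Number of Steps

Lemma 4.1 does not yet bound $N$ usefully, because regret can be very negative. We therefore pass to a game in which the regret against the best point is always nonnegative. Define
$$\bar{\mathcal K}=\{(\tau x,\tau):x\in\mathcal K,\ 0\le\tau\le1\},\qquad\bar{\mathcal R}(\tau x,\tau)=400\,\mathcal R(x)-800\vartheta\ln\big(\tau(1-\tau)\big).$$
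By (F4), $\bar{\mathcal R}$ is a $1600\vartheta$-self-concordant barrier. Its minimizer is $p^\circ=(x^\circ/2,1/2)$.

For $\Lambda=0$ or $\Lambda\ge1$, the function
$$\Psi_\Lambda(p)=\bar{\mathcal R}(p)+\Lambda\,\bar{\mathcal R}\big((p+p^\circ)/2\big)$$
is self-concordant on $\bar{\mathcal K}$, with minimizer $p^\circ$. Two calls give its gradient and Hessian. By (F3), its second term varies by at most $1600\vartheta\Lambda$. This term will remove the logarithm from the full-information regret.

Run Algorithm 1 with $\Psi_\Lambda$. When it outputs $p_t=(\tau_tx_t,\tau_t)$, play $x_t$ and feed back
$$g_t=(f_t,\,-f_t^\top x_t).$$
Then $g_t^\top p_t=0$ and $g_t^\top(\tau u,\tau)=\tau f_t^\top(u-x_t)$. Whenever Lemma 4.1 applies, every $u\in\operatorname{int}\mathcal K$ and $\tau\in(0,1)$ satisfy
$$\begin{aligned}\eta\tau\sum_tf_t^\top(x_t-u)+\frac N{400}\le{}&400\big(\mathcal R(u)-\mathcal R(x^\circ)\big)+800\vartheta\ln\frac1{4\tau(1-\tau)}\\&+1600\vartheta\Lambda+\eta^2\sum_t\|g_t\|_{z_t}^{*2}.\end{aligned} \tag{4}$$
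Taking $\tau=1/2$ controls the regret. Taking $\tau$ small controls $N$.

*Theorem 4.1:* Let $\sqrt{\vartheta/T}\le\epsilon\le1/3$. With $\Lambda=\ln(1/\epsilon)$ and $\eta=\vartheta\Lambda/(40\epsilon T)$, this deterministic learner is feasible. On every admissible sequence, it has regret at most $C\epsilon T$ and makes at most $C\vartheta\ln(1/\epsilon)$ calls.

*Proof:* We have $|g_t^\top p|\le2$ on $\bar{\mathcal K}$ and $\nabla^2\Psi_\Lambda(p)\succeq\frac\Lambda4\nabla^2\bar{\mathcal R}((p+p^\circ)/2)$. So (F1) gives $\|g_t\|_{z_t}^{*2}\le16/\Lambda$. Consequently,
$$\eta\|g_t\|_{z_t}^*\le\frac{\epsilon\sqrt\Lambda}{10}\le\frac1{10},\qquad\eta^2\sum_t\|g_t\|_{z_t}^{*2}\le\frac{\vartheta\Lambda}{100}.$$
Thus Lemma 4.1 applies, and the plays are feasible by (F1).

Let $u^*$ be a best point in hindsight. Apply (4) with $\tau=1/2$ and $u=(1-\epsilon)u^*+\epsilon x^\circ$. By (F3), the regret is at most $C\vartheta\Lambda/\eta+2\epsilon T\le C\epsilon T$.

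Next apply (4) with $\tau=\epsilon$ and $u=x^\circ$. This gives $N/400\le2\eta\epsilon T+C\vartheta\Lambda\le C\vartheta\Lambda$. The learner makes at most $2(N+1)$ calls. ■

### C. The Tradeoff Between Calls and Regret

*Corollary 4.1:* If $\vartheta\ge\vartheta_0$, $n\ge\vartheta\ln\vartheta$, and $T\ge\vartheta$, then for every $Q$,
$$c\big(\sqrt{\vartheta T}+Te^{-CQ/\vartheta}\big)\le V_{\rm full}(Q)\le C\big(\sqrt{\vartheta T}+Te^{-cQ/\vartheta}\big).$$
In particular, for $C\sqrt{\vartheta/T}\le\epsilon\le c$, the least budget that guarantees expected regret $\epsilon T$ is $\Theta(\vartheta\log(1/\epsilon))$.

*Proof:* For the upper bound, use Theorem 4.1 with $\epsilon=\max\{\sqrt{\vartheta/T},e^{-cQ/\vartheta}\}$. If this exceeds $1/3$, play $x^\circ$ throughout instead.

Theorem 3.1 gives the exponential term of the lower bound, since $\vartheta^{-\vartheta/n}\ge1/e$. The other term is classical. Take $[-1,1]^q\times\mathcal B_{n-q}$ with $q=\lfloor\vartheta\rfloor-1$, and give each of the first $q$ coordinates $\lfloor T/q\rfloor$ rounds of independent random signs. By Khintchine's inequality, the expected regret is at least $cq\sqrt{\lfloor T/q\rfloor}\ge c\sqrt{\vartheta T}$. ■

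If we assume only $n\ge\vartheta$, Theorem 3.1 still shows that $\Omega(\vartheta\log(1/\epsilon))$ calls are necessary for $\epsilon\le c/\vartheta^2$.

## V. Bandit Feedback

### A. A Bandit Algorithm With Few Calls

We combine Algorithm 1 with the sampling and estimation schemes of SCRiBLe, using the ellipsoid at the anchor. We take $\Lambda=0$, and first compare the norms of $\bar{\mathcal R}$ and $\mathcal R$.

*Lemma 5.1:* Let $\bar z=(\sigma z,\sigma)$ and $p=(\tau x,\tau)$ satisfy $\|p-\bar z\|_{\bar z}\le1/5$. Then $\|x-z\|_z\le1/49$, and $\|(f,-f^\top x)\|_{\bar z}^*\le\|f\|_z^*/5$ for every $f$.

*Proof:* Write an arbitrary direction as $d=\sigma(h+\beta z,\beta)$. The point $\bar z+\alpha d$ has last coordinate $\sigma(1+\alpha\beta)$ and lies over $z+\alpha h/(1+\alpha\beta)$. Differentiating twice at $\alpha=0$ and using $|\nabla\mathcal R(z)^\top h|\le\sqrt\vartheta\|h\|_z$ gives
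$$\|d\|_{\bar z}^2\ge400\big(\|h\|_z^2-2\beta\nabla\mathcal R(z)^\top h+2\vartheta\beta^2\big)\ge100\big(\|h\|_z^2+\beta^2\big).$$
For $d=p-\bar z$, we get $\|h\|_z,|\beta|\le1/50$ and $x-z=h/(1+\beta)$. This proves the first claim. For arbitrary $d$,
$$|(f,-f^\top x)^\top d|=\sigma\big|f^\top(h+\beta(z-x))\big|\le\|f\|_z^*\big(\|h\|_z+|\beta|\big)\le\tfrac15\|f\|_z^*\|d\|_{\bar z}.\qquad\blacksquare$$

---

**Algorithm 2** Bandit Doubled Newton

Run Algorithm 1 with $\Psi=\bar{\mathcal R}$. For the current anchor $(\sigma z,\sigma)$, keep a matrix $M$ with $MM^\top=\nabla^2\mathcal R(z)^{-1}$.

On round $t$:

1. Obtain $p_t=(\tau_tx_t,\tau_t)$.
2. Draw a uniform index $i\in\{1,\dots,n\}$ and a uniform sign $\zeta$. Play $y_t=x_t+\frac12\zeta Me_i$.
3. Set $\tilde f_t=2n(f_t^\top y_t)\zeta M^{-\top}e_i$, and feed back $g_t=(\tilde f_t,-\tilde f_t^\top x_t)$.

If a call would exceed the budget, play $x^\circ$ from then on.

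---

*Theorem 5.1:* Let $0<\epsilon\le1/3$, $\ell=\ln(1/\epsilon)$, and $T\ge n^2\vartheta\ell/\epsilon^2$. With $\eta=\vartheta\ell/(10\epsilon T)$ and budget $C\vartheta\ell$, Algorithm 2 is feasible and has expected regret at most $C\epsilon T$. It uses $O(nT+n^3\vartheta\ell)$ arithmetic operations.

*Proof:* First consider the algorithm without its budget. We argue by induction over rounds. Lemmas 4.1 and 5.1 give $\|y_t-z\|_z\le1/49+1/2<1$, so $y_t$ is feasible. Then $\|\tilde f_t\|_z^*\le2n$, so the dual norm of $g_t$ at the anchor is at most $n$. Since $\eta n\le1/10$, the induction continues.

Thus (4) holds on every run, with $\tilde f_t$ in place of $f_t$ and $\Lambda=0$. Its last term is at most $\eta^2n^2T\le\vartheta\ell/100$.

Conditionally on the past, $y_t$ has mean $x_t$ and $\tilde f_t$ has mean $f_t$. Take expectations in (4) with $\tau=1/2$ and $u=(1-\epsilon)u^*+\epsilon x^\circ$. As before, the expected regret is at most $C\epsilon T$.

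To count calls, let $X=\sum_t\tilde f_t^\top(x^\circ-x_t)$, so that $\mathbb EX\le2T$. Inequality (4) with $u=x^\circ$ and $\tau=1/2$ shows that $X\ge-T$ on every run. By Markov's inequality applied to $X+T$, we have $X\le3T/\epsilon$ with probability at least $1-\epsilon$. On that event, (4) with $u=x^\circ$ and $\tau=\epsilon^2$ gives
$$N/400\le3\eta\epsilon T+C\vartheta\ell\le C\vartheta\ell .$$
Imposing the budget therefore adds at most $2\epsilon T$ to the expected regret.

Between anchor moves, $g_t$ is a combination of one vector $(M^{-\top}e_i,0)$ and the last coordinate vector. At each move, compute these $n+1$ vectors and their images under $H^{-1}$, in $O(n^3)$ operations. Then $r$, $H^{-1}r$, and $r^\top H^{-1}r$ can be updated in $O(n)$ operations per round. ■

### B. The Dilemma of Exploring an Uncertified Set

To estimate losses efficiently, a learner must spread its plays in many directions. We show that it cannot move far in a direction it has not queried, because the body might be cut there.

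We use two instances of the form $\mathcal K=[1,2]\times\mathcal C$ with $\mathcal C\subset\mathbb R^{n-1}$. The interval carries its usual logarithmic barrier, of parameter at most $2$. Let $q$ be a positive integer with $A^2q+2\le\vartheta$.

- In the *ball instance*, $q\ge q_0$ and $\mathcal C=\mathcal B_{n-1}$ has barrier $AqB$.
- In the *product instance*, $\mathcal C=(\mathcal B_k)^q$ has barrier $A\sum_{i=1}^qB(x_i)$.

Write the play as $(y_t^0,y_t)$ with $y_t\in\mathcal C$. Let $S_t\subset\mathbb R^{n-1}$ be the span of the second components of all queries made before that play. Let $P_t$ be the orthogonal projection onto $S_t^\perp$.

*Lemma 5.2:* For every feasible learner and admissible sequence, the following hold almost surely for all $t$. On the ball instance,
$$q|P_ty_t|^2\le9(1-|y_t|^2). \tag{5}$$
On the product instance, $|P_ty_t|\le3$.

*Proof:* Suppose (5) fails with positive probability. When it fails, the unit vector $v=P_ty_t/|P_ty_t|$ satisfies
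$$\sqrt q\,v^\top y_t>3\sqrt{1-|y_t|^2},\qquad\gamma_v(z)<1\ \text{ for every earlier query }(z^0,z)\text{ with }|z|<1. \tag{6}$$
These conditions are open in $v$, so they also hold for some member of a fixed countable dense subset of the sphere. Hence there is a single pair $(v,t)$ for which (6) has positive probability.

Cut the ball by Lemma 2.3 with this $v$. The new instance has parameter at most $\vartheta$ and the same minimizer, and the losses remain admissible. Run the learner on both instances with the same random seed. On the event (6), all oracle answers and observations before play $t$ agree. The learner then plays outside the cut body, which contradicts feasibility.

For the product instance, use Lemma 2.2 with the single function $\rho(x)=v^\top x-3$ and $a=0$. Its hypothesis holds because the Hessian of $\sum_iB(x_i)$ dominates the identity. Replace (6) by the conditions $v^\top y_t>3$ and $v^\top z<1$, and argue in the same way. ■

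The learner may gather a great deal of information along $S_t$, and it chooses $S_t$ adaptively. The next lemma bounds the estimation error in the remaining directions.

Let $U$ have density $e^{-\psi(u)}=\frac{315}{256}(1-u^2)^4$ on $(-1,1)$. The function $\psi$ is convex, and direct integration gives
$$\mathbb E\psi''(U)=12,\qquad\mathbb EU^2=\tfrac1{11},\qquad\mathbb E|U|=\tfrac{63}{256}.$$

*Lemma 5.3:* Let $w\in\mathbb R^m$ have independent coordinates distributed as $\mu U$. Let $\xi_1,\xi_2,\dots$ be copies of $U/4$, independent of each other and of $w$. A learner with an independent random seed observes
$$O_u=\xi_u+c_u-b_u^\top w .$$
Suppose that $b_u$, $c_u$, and a number $\beta_u\ge0$ are determined by the seed and the observations before $O_u$.

Let $\mathcal H$ be the information in the seed and $O_1,\dots,O_{t-1}$. Let $\Pi$ be an $\mathcal H$-measurable orthogonal projection of rank at least $r$, with $|\Pi b_u|^2\le\beta_u$ almost surely for all $u<t$. Then $\hat w=\mathbb E[w\mid\mathcal H]$ satisfies
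$$\mathbb E|w-\hat w|^2\ge\frac{r^2}{12m/\mu^2+192\sum_{u<t}\mathbb E\beta_u}.$$

*Proof:* Given $\mathcal H$, the density of $w$ is proportional to $e^{-W(w)}$, where
$$W(w)=\sum_i\psi(w_i/\mu)+\sum_{u<t}\psi\big(4(O_u-c_u+b_u^\top w)\big).$$
Extended by zero, this density is $C^3$ and compactly supported. Each factor vanishes to fourth order at the edge of its support, so the following integrations by parts have bounded integrands and no boundary terms. Since $\Pi$ is fixed given $\mathcal H$,
$$\mathbb E[(w-\hat w)^\top\Pi\nabla W\mid\mathcal H]=\operatorname{rank}\Pi,\qquad\mathbb E[|\Pi\nabla W|^2\mid\mathcal H]=\mathbb E[\operatorname{tr}(\Pi\nabla^2W)\mid\mathcal H].$$
The Cauchy–Schwarz inequality gives $r^2\le\mathbb E|w-\hat w|^2\cdot\mathbb E\operatorname{tr}(\Pi\nabla^2W)$. Because $\psi''\ge0$, at the true value of $w$ we have
$$\operatorname{tr}(\Pi\nabla^2W)\le\mu^{-2}\sum_i\psi''(w_i/\mu)+16\sum_{u<t}\psi''(4\xi_u)\beta_u .$$
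The right side no longer involves $\Pi$, and $\xi_u$ is independent of $\beta_u$. Taking expectations completes the proof. ■

### C. Main Result

*Theorem 5.2:* Let $n\ge4$, $\vartheta\ge\vartheta_0$, $T\ge Cn^2\vartheta$, and $L=\ln(T/(n^2\vartheta))$. Then
$$V_{\rm band}(Q)\ge c\,n\sqrt{\vartheta TL}\quad\text{if }Q\le n/4,$$
$$V_{\rm band}(Q)\le C\,n\sqrt{\vartheta TL}\quad\text{if }Q\ge C\vartheta L .$$

*Proof:* For the upper bound, apply Theorem 5.1 with $\epsilon=n\sqrt{\vartheta L/T}$. This choice has $\epsilon\le1/3$ and $\ln(1/\epsilon)\le L$.

For the lower bound, take the ball instance with $q=\lfloor(\vartheta-2)/A^2\rfloor$. Let $m=n-2$, and draw $w$ and $(\xi_t)$ as in Lemma 5.3 with $\mu=1/\sqrt m$. Put $\theta=(1,w)$ and $e=\theta/|\theta|$, so that $1\le|\theta|\le\sqrt2$. For deterministic scales $s_t\in[0,1/4]$ to be chosen below, the losses
$$f_t=(\xi_t,\,-s_t\theta)$$
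are admissible.

Let $\Delta_t=\mathbb E[1-e^\top y_t]$. The noise $\xi_t$ has mean zero and is independent of play $t$. Comparing with the point $(1,e)$, we find that the expected regret is at least $\sum_ts_t\Delta_t$. Moreover,
$$\mathbb E|y_t-e|^2+\mathbb E(1-|y_t|^2)=2\Delta_t. \tag{7}$$

*Small regret requires accurate estimation.* Let $\hat w$ be the mean of $w$ given the information $\mathcal H$ available at play $t$. Let $\tilde w$ be a conditionally independent copy of $w$, with corresponding $\tilde\theta$ and $\tilde e$. The coordinates of $\tilde w-w$ are among those of $\theta\wedge\tilde\theta$, so
$$|w-\tilde w|\le|\theta||\tilde\theta|\sin\angle(\theta,\tilde\theta)\le2|e-\tilde e| .$$
Since $y_t$ is $\mathcal H$-measurable, it follows that
$$\mathbb E|w-\hat w|^2\le4\,\mathbb E\big|e-\mathbb E[e\mid\mathcal H]\big|^2\le4\,\mathbb E|e-y_t|^2\le8\Delta_t. \tag{8}$$

*Accurate estimation requires earlier regret.* The instance is fixed, so calls reveal nothing about $w$. Dividing observation $u$ by $y_u^0\ge1$ puts it in the form of Lemma 5.3, where $b_u$ consists of the last $m$ coordinates of $s_uy_u/y_u^0$.

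Let $\Pi$ project onto $\{v\in\mathbb R^m:(0,v)\perp S_t\}$. Its rank is at least $m-Q\ge m/2$. For $u<t$ we have $S_u\subset S_t$, so (5) gives
$$|\Pi b_u|^2\le s_u^2|P_uy_u|^2\le\beta_u:=9s_u^2(1-|y_u|^2)/q .$$
By (7), $\mathbb E\beta_u\le18s_u^2\Delta_u/q$. Combining Lemma 5.3 with (8), we obtain
$$\Delta_t\ge\frac1{400}\cdot\frac D{D+\sum_{u<t}s_u^2\Delta_u},\qquad D=\frac{qm^2}{288}. \tag{9}$$

*Choosing the scales.* Let $k$ be the largest integer with $2^k\le\sqrt{T/D}/120$. Our assumptions give $cn^2\vartheta\le D\le n^2\vartheta$ and $\max\{1,cL\}\le k\le T$. Use $k$ phases of length $T_0=\lfloor T/k\rfloor$. In phase $j$, set $s_t=\sigma_j:=2^{j-k-2}$. Set $s_t=0$ on any remaining rounds.

Let $r_j$ be the sum of $s_t\Delta_t$ over phase $j$. During that phase, the sum in (9) is at most $\sum_{i\le j}\sigma_ir_i$. Hence
$$r_j\Big(\frac D{\sigma_j}+\sum_{i\le j}2^{i-j}r_i\Big)\ge\frac{T_0D}{400}.$$
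The two factors on the left therefore add up to at least $\sqrt{T_0D}/10$. Summing over $j$ yields
$$3\sum_jr_j+2^{k+2}D\ge\frac{k\sqrt{T_0D}}{10}\ge\frac{\sqrt{kTD}}{15}.$$
By the choice of $k$, we have $2^{k+2}D\le\sqrt{TD}/30$. Thus
$$\sum_jr_j\ge\frac{\sqrt{kTD}}{90}\ge c\,n\sqrt{\vartheta TL}.$$
The losses were drawn before the game, so some fixed admissible sequence forces this expected regret. ■

The ball instance uses a barrier whose parameter is much larger than the ball requires. The factor $\sqrt\vartheta$ does not depend on this choice. The product instance has a $q$-dimensional cube as a section, so every self-concordant barrier on it has parameter at least $q$ [2, Prop. 2.3.6]. Its barrier is therefore optimal up to a constant factor.

*Theorem 5.3:* Let $n=qk+1$, $\vartheta=A^2q+2$, and $T\ge n^2\vartheta$. On the product instance, every feasible bandit learner with budget $Q\le(n-1)/10$ has expected regret at least $c\,n\sqrt{\vartheta T}$ on some admissible sequence.

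*Proof:* Let $m=qk$ and $\mu^2=m/(1728T)$. Draw $w$ and $(\xi_t)$ as in Lemma 5.3, and set $f_t=(\xi_t,-w)$. These losses are admissible because $|w^\top y|\le\mu\sqrt{qm}\le1/2$ on $\mathcal C$.

By Lemma 5.2, we may apply Lemma 5.3 with $\Pi=P_t$, $r=0.9m$, and $\beta_u=9$. This gives $\mathbb E|w-\hat w|^2\ge0.81\,m\mu^2/13$, and hence
$$\mathbb E|\hat w|^2\le m\mu^2\Big(\frac1{11}-\frac{0.81}{13}\Big)\le\frac{m\mu^2}{25}.$$
Since $|y_t|\le\sqrt q$, the learner's expected gain on round $t$ is $\mathbb E\,\hat w^\top y_t\le\mu\sqrt{qm}/5$. The comparator $(1,\operatorname{sign}(w)/\sqrt k)\in\mathcal K$ has expected gain $\frac{63}{256}\mu\sqrt{qm}$. The expected regret is thus at least
$$T\mu\sqrt{qm}/25\ge m\sqrt{qT}/1100\ge c\,n\sqrt{\vartheta T}.\qquad\blacksquare$$

## VI. Conclusion

In the ranges covered by Corollary 4.1, the oracle complexity of interior-point online learning is $\Theta(\vartheta\log(1/\epsilon))$. The regret guarantee of SCRiBLe can be met with $O(\vartheta\log T)$ calls and linear work per round between calls. For $T\ge(n^2\vartheta)^2$ and $\vartheta\ge\vartheta_0$, no feasible learner with at most $n/4$ calls improves on that guarantee by more than a constant factor.

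The lower bounds concern black-box access and use feasibility with probability one. The bandit lower bounds also use the limit on the budget, since Lemma 5.2 says nothing once the queries span the space. We leave open how many calls are needed to remove the factor $\sqrt\vartheta$, and whether allowing a small probability of an infeasible play changes the answer.
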